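# Reinforcement Learning and Logarithmic Tracing in Asymmetric Pure Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a pure coordination game, logarithmic tracing selects an outcome through an index built from the payoffs of all players. We ask whether players who observe only their own payoffs can learn this outcome. We study Roth–Erev reinforcement with a large initial propensity $K$, in which players remember the most recent fraction $1/T$ of their rewards. For any numbers of players and actions, and barring ties, three regimes arise, each with probability tending to one. If $T$ exceeds a constant and $(\log T)/K$ is small, play converges to the traced outcome. If $T=1$, a different index decides, which for two players is the logarithmic mean of payoffs. If $(\log T)/K$ is large, the Nash product decides. In $2\times2$ games where tracing and risk dominance disagree, we determine the exact threshold for $(\log T)/K$ between them. The first regime also occurs when payoffs are discounted in every round.

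## 1. Introduction

Tracing methods select an equilibrium by following a curve of equilibria of auxiliary games (Harsanyi and Selten, 1988). With a logarithmic penalty, the selection in $2\times2$ coordination games maximizes the sum of square-root payoffs and need not be risk dominant (Zhang and Hofbauer, 2016). Dong and Zhang (2026) treat pure coordination games of any size. They attach an index $M_j$ to each coordinated outcome and prove that a unique minimizer is selected. Computing this index requires every player's payoffs, and the curve itself does not describe a process of play.

This paper asks whether players who know nothing about one another can reach the traced outcome. We use the reinforcement rule of Roth and Erev (1995). Each action is chosen with probability proportional to an initial propensity $K$ plus the rewards it is remembered to have earned. Memory lengthens by one reward after every $T$ rewards.

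The answer depends on $T$. For large $K$, the traced outcome is learned throughout a range of $T$ that runs from a constant to an exponential in $K$. Neither end of the range can be removed: perfect recall and extremely slow memory growth each select by a different index. In $2\times2$ games we locate the upper end exactly. The analysis rests on a potential function whose constrained critical points are the logarithmic equilibria. It also governs the stationary distribution of the learning process, although the game itself need not have a potential.

Earlier work relates cumulative reinforcement to replicator dynamics and studies its convergence (Beggs, 2005; Hopkins and Posch, 2005). The link between perturbed reinforcement and logarithmic payoff perturbations goes back to Hopkins (2002). That link concerns rest points and their stability, whereas our question is which strict equilibrium is reached. Barrett and Zollman (2009) find by simulation that forgetting changes what is learned in signaling games. Long-run selection of risk-dominant equilibria is familiar from Kandori, Mailath and Rob (1993) and Young (1993). Logarithmic growth thresholds appear in Sandholm and Pauzner (1998) and in simulated annealing (Hajek, 1988). To our knowledge, no learning process has previously been shown to select by $M_j$.

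Section 2 describes the game and the learning rule. Section 3 proves the three regimes, the sharp threshold, and the result for discounting. Section 4 discusses their interpretation and limits.

## 2. Model

There are $n\ge2$ players and $m\ge2$ actions. Player $i$ earns $a_{ij}>0$ when everyone chooses $j$, and zero when the choices differ. In the logarithmic game with parameter $\lambda$, player $i$ maximizes $\lambda\sum_j a_{ij}\prod_l x_{lj}+\sum_j\log x_{ij}$. For $t\ge0$ and $U\in[0,\infty)^m$, put

$$w_j(t)=\prod_{i=1}^n(1+a_{ij}t),\qquad f_j(t)=\frac{t}{w_j(t)},\qquad x_{ij}(U)=\frac{1+a_{ij}U_j}{\sum_l(1+a_{il}U_l)}.\tag{1}$$

Dong and Zhang (2026) show that $f_j$ increases strictly to a maximum $M_j$ and then decreases strictly to zero. The equilibria with $\lambda>0$ are the profiles $x(U)$ with $U$ positive and

$$f_1(U_1)=\dots=f_m(U_m),\tag{2}$$

where $U_j=\lambda\prod_i x_{ij}$. If $k$ uniquely minimizes $M_j$, the equilibrium component through the uniform profile converges to coordination on $k$.

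Now let the game be played repeatedly. Fix a real number $K\ge1$ and an integer $T\ge1$. A round is a *success* if all players choose the same action. Let $X_1,X_2,\dots$ be the actions used in the successive successes. We measure time by the number $s$ of successes so far.

At time $s$, each player remembers her last $L(s)=\lceil s/T\rceil$ rewards. The corresponding word $(X_{s-L(s)+1},\dots,X_s)$ is the *window*. Let $N_j(s)$ count the letters $j$ in the window, and write $U(s)=N(s)/K$ and $y(s)=N(s)/L(s)$. Player $i$ independently chooses $j$ with probability proportional to $K+a_{ij}N_j(s)$. The rule uses only her own actions and payoffs, and the resulting profile is $x(U(s))$. Failed rounds change nothing, so

$$\Pr(X_{s+1}=j\mid X_1,\dots,X_s)=p_j(U(s)),\qquad p_j(U)=\frac{w_j(U_j)}{\sum_l w_l(U_l)}.\tag{3}$$

The rest point condition $y=p(U)$ is exactly (2).

Action $k$ is *learned* if $x_{ik}(U(s))\to1$ for every $i$. This holds whenever $y_k(s)\to1$. The $T$ times at which $L(s)=L$ form *stage $L$*. Within a stage, the window is a time-homogeneous Markov chain.

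## 3. Results

Three indices will appear:

$$I_j=\int_0^\infty\frac{dt}{w_j(t)},\qquad M_j=\max_{t>0}f_j(t),\qquad A_j=\prod_{i=1}^n a_{ij}.$$

The last is the Nash product. The constants in the following theorem depend only on the game.

**Theorem 1.**

(a) *Suppose $k$ uniquely minimizes $I_j$. If $T=1$, then $k$ is learned with probability $1-O(1/K)$.*

(b) *Suppose $k$ uniquely minimizes $M_j$. There are $T_0,\gamma>0$ such that, for all $K,T\ge T_0$, action $k$ is learned with probability at least $1-Te^{-\gamma K}$.*

(c) *Suppose $k$ uniquely maximizes $A_j$. There is $C_0>0$ such that $k$ is learned with probability tending to one as $T\to\infty$, uniformly over all $K\ge1$ with $T\ge e^{C_0K}$.*

**Proof outline:** Part (a) is a race between explosion times. For (b), we fix a level above the peak of $f_k$ and below all other peaks. Any other action that approaches this level is forgotten faster than it is reinforced, so its count stays bounded. For (c), we compute the stationary distribution of the window. It concentrates on the largest Nash product, and we show that the process reaches this outcome while memory is short and stays near it afterwards.

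We begin with three lemmas. Write

$$y_j(s)=\frac1{L(s)}\sum_{r=s-L(s)}^{s-1}p_j(U(r))+Z_j(s).\tag{4}$$

The error $Z_j(s)$ is an average of martingale differences, so the Azuma–Hoeffding inequality gives

$$\Pr(|Z_j(s)|>\xi)\le2e^{-2\xi^2L(s)}.\tag{5}$$

Define the potential

$$V(U)=-\sum_{j=1}^m\int_0^{U_j}\log f_j(t)\,dt,\qquad V^*(S)=\max\Big\{V(U):U\ge0,\ \sum_jU_j=S\Big\}.$$

Its interior critical points on these simplices are the solutions of (2).

For a word $\omega$ with counts $N$, let $q(\omega)=\prod_j\prod_{r=0}^{N_j-1}w_j(r/K)$. Let $\pi_L$ be the distribution proportional to $q$ on words of length $L$, and let $\nu_L$ be the law of the first $L$ letters under $\pi_{L+1}$. Both are invariant under permutations of positions. The first lemma is a nonlinear counterpart of the stationary law for the finite-memory Pólya urn of Alajaji and Fuja (1994).

**Lemma 1.** *The law $\nu_L$ is stationary for the window in stage $L$. Under either $\nu_L$ or $\pi_L$, the probability of a count vector $N$ is*

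$$\exp\big\{K[V(N/K)-V^*(L/K)]+O(\log(L+1))\big\},$$

*uniformly in $K\ge1$ and $N$.*

**Proof:** We have $q(\omega j)=q(\omega)w_j(N_j/K)$. Appending a letter according to (3) therefore turns $\nu_L$ into $\pi_{L+1}$. Deleting the first letter returns $\nu_L$, by permutation invariance.

Under $\pi_L$, the probability of $N$ is proportional to $q(\omega)/\prod_jN_j!$. Stirling's formula and comparison of monotone sums with integrals show that the logarithm of this ratio is

$$\sum_j\int_0^{N_j}\log\frac{w_j(r/K)}{r}\,dr+O(\log(L+1)).$$

The sum of integrals equals $KV(N/K)-L\log K$. Rounding a real vector with sum $L$ to a count vector changes it by $O(\log(L+1))$. There are at most $(L+1)^m$ count vectors, so normalization gives the formula. Under $\nu_L$ there is an extra factor $\sum_jw_j(N_j/K)$, which lies between $1$ and $O(L^n)$. □

For $L<T$, say that stage $L$ *ends with $y_k$ within $\epsilon$ of $z$* if $|y_k(s)-z|\le\epsilon$ for $LT-L\le s\le LT$.

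**Lemma 2.** *There are $\eta\in(0,1/2)$ and $C>0$, depending only on the game, such that the following hold for every action $k$.*

(i) *If $K/L\le\epsilon\le\eta$ and a window of length $L$ has $1-y_k\le\epsilon$, then $1-p_k\le\epsilon/4$.*

(ii) *If $K/\eta\le L<T$, the probability that stage $L$ ends with $y_k$ within $\eta$ of $1$ and $k$ is not learned is at most $CTe^{-\eta^2L/8}$.*

**Proof:** In (i),

$$1-p_k\le\sum_{j\ne k}\frac{w_j(U_j)}{w_k(U_k)}\le\sum_{j\ne k}\prod_i\frac{(1+a_{ij})\epsilon}{a_{ik}(1-\epsilon)}=O(\epsilon^n).$$

Since $n\ge2$, a small $\eta$ suffices.

For (ii), by (5) we have $|Z_k(s)|\le\eta/4$ for all $s>LT$, outside an event of probability $CTe^{-\eta^2L/8}$. For these $s$, the sum in (4) involves only times $r\ge LT-L$. Induction using (i) gives $1-y_k(s)\le\eta/2$ for all $s>LT$.

By (5) and the Borel–Cantelli lemma, $Z_k(s)\to0$ almost surely. Also $s-L(s)\to\infty$. Hence $b=\limsup(1-y_k(s))$ satisfies $b\le\epsilon/4$ for every $\epsilon\in(b,\eta]$, and so $b=0$. □

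**Lemma 3.** *Given $0<\epsilon\le\beta$ and $\kappa\in(0,1)$, there are an integer $R\geq1$ and $\xi>0$ with the following property. Let $RL<T$. Suppose that, for windows of length $L$ and all $\epsilon'\in[\epsilon,\beta]$,*

$$|y_k-z|\le\epsilon'\quad\Longrightarrow\quad|p_k-z|\le\kappa\epsilon'.$$

*Then, outside an event of probability at most $2(RL+1)e^{-2\xi^2L}$, if $|y_k-z|\le\beta$ at the last $RL+1$ times of stage $L$, the stage ends with $y_k$ within $\epsilon$ of $z$.*

**Proof:** Take $\xi=(1-\kappa)\epsilon/2$ and exclude the event that $|Z_k|>\xi$ at one of these times. By (4), a bound $\epsilon'\in[\epsilon,\beta]$ that holds from time $s$ to the end of the stage improves to $\max\{\epsilon,(1+\kappa)\epsilon'/2\}$ from time $s+L$ on. Choose $R$ so that $R-1$ improvements reduce $\beta$ to $\epsilon$. □

**Proof of Theorem 1:** *Part (a).* We use Rubin's exponential embedding (Davis, 1990), as Gottfried and Grosskinsky (2023) do for large nonlinear urns. Let $E_{jr}$, $r\ge0$, be independent exponential variables with rates $w_j(r/K)$. Mark each partial sum of $E_{j0},E_{j1},\dots$ with the letter $j$. By memorylessness, the letters read in time order have law (3).

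The explosion time $\zeta_j=\sum_rE_{jr}$ has mean $KI_j+O(1)$. Its variance is at most its mean, since $w_j\ge1$. By Chebyshev's inequality, $\zeta_k<\zeta_j$ for all $j\ne k$ with probability $1-O(1/K)$. On that event, all but finitely many letters equal $k$.

*Part (b).* Fix $h$ with $M_k<h<\min_{j\ne k}M_j$. For $j\ne k$, let $\theta_j$ be the smaller root of $f_j=h$, and set

$$B=\{U\ge0:U_j\le\theta_j\text{ for all }j\ne k\}.$$

If $U(s)$ never leaves $B$, then $y_k(s)\to1$. We bound the probability of leaving.

Let $U\in B$ and $S=\sum_lU_l$. For $l\ne k$ we have $hw_l(U_l)\ge U_l$, while

$$hw_k(U_k)\ge U_k+(h-M_k)w_k(U_k).$$

Since $n\ge2$ and $S\le U_k+\sum_{j\neq k}\theta_j$, the last term is at least $4\delta(1+S)^2$ for a constant $\delta>0$. Also $hw_j(U_j)\le hw_j(\theta_j)=\theta_j$ for $j\ne k$. Therefore

$$p_j(U)\le\frac{\theta_j}{S+4\delta(1+S)^2}\qquad(U\in B,\ j\ne k).\tag{6}$$

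Now fix a time $s$ in stage $L$, and put $S=L/K$. Its window was drawn at times $r\ge s-L$, for which $L(r)\ge L-1-L/T$. Thus

$$L(r)/K\ge S-(1+S)\max\{1/K,1/T\}.$$

If $K,T\ge\max\{4,1/\delta\}$, the denominator in (6) at each such time is at least $S+\delta(1+S)^2$.

Let $Y$ count the letters $j$ in this window that were drawn while $U\in B$, and put $\alpha=1+\delta(1+S)$. Each of the $L$ draws contributes to $Y$ with conditional probability at most $K\theta_j/(\alpha L)$. Hence $\mathbb E\,\alpha^Y\le\exp\{(\alpha-1)K\theta_j/\alpha\}$, and

$$\Pr(Y>K\theta_j)\le\exp\{-K\theta_j(\log\alpha-1+1/\alpha)\}\le(2+S)^{-c_1K}$$

for a constant $c_1>0$. The last inequality holds because $\log\alpha-1+1/\alpha$ is positive and continuous for $S\ge0$ and is asymptotic to $\log S$.

A first exit from $B$ at time $s$ requires $Y>K\theta_j$ for some $j\ne k$. For large $K$, the probability of ever leaving is therefore at most

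$$mT\sum_{L\ge1}(2+L/K)^{-c_1K}\le\frac{mTK\,2^{1-c_1K}}{c_1K-1}\le Te^{-\gamma K}.$$

*Part (c).* Put $\rho=K/L$ and $y=N/L$. Then $KV(N/K)=L[\Psi_\rho(y)-(n-1)\log\rho]$, where

$$\Psi_\rho(y)=\sum_j\int_0^{y_j}\log\frac{\prod_i(\rho+a_{ij}t)}{t}\,dt.$$

As $\rho\to0$, this converges uniformly on the simplex to

$$\Psi_0(y)=\sum_jy_j\log A_j-(n-1)(H(y)+1),\qquad H(y)=-\sum_jy_j\log y_j.$$

The unique maximizer of $\Psi_0$ is the vertex $e_k$. Choose $d>0$ such that $\Psi_0(y)\le\Psi_0(e_k)-3d$ when $1-y_k\ge\eta$. Then choose $\epsilon\in(0,\eta]$ such that $\Psi_0(y)-H(y)\ge\Psi_0(e_k)-d/2$ when $1-y_k\le2\epsilon$. Call a word *good* if $1-y_k\le2\epsilon$.

At most $e^{LH(y)}$ words have frequencies $y$. Lemma 1 therefore yields $\rho_0\in(0,\epsilon]$ such that, whenever $K/L\le\rho_0$,

$$\nu_L(1-y_k>\eta)\le e^{-2dL},\qquad\nu_L(\omega)\ge e^{-dL}\quad\text{for every good }\omega.$$

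By stationarity, the chain started at a good word has $1-y_k>\eta$ at any given later time of the stage with probability at most $e^{-dL}$.

Apply Lemma 3 with $z=1$, $\beta=\eta$ and $\kappa=1/4$, as Lemma 2(i) permits. Suppose $K/L\le\rho_0$ and $RL<T/2$, and the window is good at some time in the first half of stage $L$. By the strong Markov property, the stage ends with $y_k$ within $\epsilon$ of $1$, except with probability $O(Le^{-c_2L})$ for a constant $c_2>0$. Since $1/L\le\epsilon$, the first window of the next stage is then good.

It remains to start this induction. After $r<L$ consecutive letters $k$, the next letter is $k$ with probability at least a constant times $((K+r)/(K+L))^n$. This ratio is at least $((r+1)/(2L))^n$. From any window, a run of $L$ letters $k$ thus has probability at least $e^{-C_1L}$ for a constant $C_1$.

Let $L_1=\lfloor(\log T)/(2C_1)\rfloor$ and $L_2=\lfloor\sqrt T\rfloor$. If $C_0$ is large, then $K/L_1\le\rho_0$. The first half of stage $L_1$ allows at least $T/(2L_1)-2$ disjoint attempts at a run, each with conditional success probability at least $T^{-1/2}$. A good window therefore occurs with probability tending to one.

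The induction from $L_1$ to $L_2$ fails with probability $O(\sum_{L\ge L_1}Le^{-c_2L})=o(1)$. Lemma 2(ii), applied at $L_2$, completes the proof. □

For two players, $1/M_j=(\sqrt{a_{1j}}+\sqrt{a_{2j}})^2$. Partial fractions show that $1/I_j$ is the logarithmic mean $(a_{1j}-a_{2j})/\log(a_{1j}/a_{2j})$, read as $a_{1j}$ when the payoffs are equal.

**Corollary 1.** *With two players, regimes (a), (b) and (c) select the largest logarithmic mean, the largest sum of square roots and the largest product of payoffs, respectively, whenever the relevant maximizer is unique.*

All three selections can differ in a single game.

| Action | Payoffs | Logarithmic mean | Sum of square roots | Product |
|---|---|---|---|---|
| 1 | $(64,4)$ | **21.64** | 10 | 256 |
| 2 | $(100,1)$ | 21.50 | **11** | 100 |
| 3 | $(20,20)$ | 20 | 8.94 | **400** |

As $K\to\infty$, the players learn action 1 if $T=1$, action 2 if $T=\lceil K\rceil$, and action 3 if $T=\lceil e^{K^2}\rceil$.

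We next close the gap between (b) and (c) in $2\times2$ games. Until the end of the proof of Theorem 2, assume

$$n=m=2,\qquad M_1<M_2,\qquad A_1<A_2.\tag{7}$$

Thus tracing selects action 1, while action 2 is risk dominant. Write $V_S(u)=V(u,S-u)$ for $0\le u\le S$.

**Lemma 4.** *There are $0<S_0<S^*$ with the following properties.*

(i) *For every $S>0$, $V_S$ has a nondegenerate local maximum $u_1(S)$. It is smooth in $S$, and $u_1(S)/S\to1$ as $S\to\infty$.*

(ii) *For $S>S_0$, there are exactly two other critical points, $u_2(S)<u_0(S)<u_1(S)$. Both are nondegenerate and smooth in $S$. The point $u_0$ is a local minimum, $u_2$ is a local maximum, and $u_2(S)/S\to0$.*

(iii) *The unique global maximizer is $u_1(S)$ for $S<S^*$ and $u_2(S)$ for $S>S^*$.*

(iv) *With barriers $D_j(S)=V_S(u_j(S))-V_S(u_0(S))$, the minimum*

$$c^*=\min_{S\ge S^*}D_1(S)\tag{8}$$

*exists and is positive.*

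**Proof:** Let $g_j(t)=1/f_j(t)=1/t+a_{1j}+a_{2j}+A_jt$. Then $V_S'(u)=\log[g_1(u)/g_2(S-u)]$. Clearing denominators shows that the critical points solve a cubic, so there are at most three, counted with multiplicity.

For $v\ge1/M_j$, the roots $t_j^-\le t_j^+$ of $g_j=v$ satisfy $t_j^-t_j^+=1/A_j$ and $g_j'(t_j^\pm)=\pm\Delta_j/t_j^\pm$, where

$$\Delta_j=A_j(t_j^+-t_j^-)=\sqrt{(v-1/M_j)\big(v-1/M_j+4\sqrt{A_j}\big)}.$$

Since $g_1>1/M_2$, the functions $S_\pm(u)=u+t_2^\pm(g_1(u))$ are smooth on $(0,\infty)$. A point $u$ is critical for $V_S$ exactly when $S=S_-(u)$ or $S=S_+(u)$. At such a point,

$$S_\pm'(u)=1+\frac{g_1'(u)}{g_2'(S-u)},\qquad V_S''(u)=\frac{g_2'(S-u)\,S_\pm'(u)}{g_1(u)}.\tag{9}$$

If $g_1'(u)\le0$, then $S_-'(u)\ge1$. Otherwise $u=t_1^+$ and $S_-'(u)=1-\Delta_1t_2^-/(\Delta_2t_1^+)$. This is positive, because (7) gives $\Delta_1<\Delta_2$ and $t_2^-<A_2^{-1/2}<A_1^{-1/2}\le t_1^+$. So $S_-$ is an increasing diffeomorphism of $(0,\infty)$. Let $u_1$ be its inverse. Then (9) and the bound $S-u_1<A_2^{-1/2}$ prove (i).

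The function $S_+$ tends to infinity at both ends. Let $S_0$ be its minimum. By (9), a minimizer is a multiple root of the cubic, so it is unique and exactly double. Hence $u_1$ is the unique maximizer of $V_S$ for $S\le S_0$.

For $S>S_0$, the equation $S_+(u)=S$ has one root on each side of the minimizer. Call them $u_2<u_0$. Both satisfy $S-u>A_2^{-1/2}$, so they lie below $u_1$. The three critical points are simple, and their types alternate. As $S\to\infty$, $u_2$ stays bounded and $u_0\to\infty$. This proves (ii).

The difference $D_1-D_2=V_S(u_1)-V_S(u_2)$ has a positive limit as $S\downarrow S_0$. Its derivative is $\log(v_1/v_2)$, where $v_j=g_1(u_j)=g_2(S-u_j)$. Since $v_j\sim A_jS$, this derivative tends to $\log(A_1/A_2)<0$.

If the derivative vanishes, then at $v=v_1=v_2>1/M_1$ we have $S=t_1^++t_2^-=t_1^-+t_2^+$. Thus $\Delta_1/A_1=\Delta_2/A_2$. The quadratic $(\Delta_1/A_1)^2-(\Delta_2/A_2)^2$ in $v$ has a positive leading coefficient and is negative at $v=1/M_1$. It has only one larger root, and that root determines $S$. The derivative therefore vanishes at most once, so $D_1-D_2$ has exactly one zero $S^*$ and changes sign there. This proves (iii).

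Finally, $D_1'=\log[g_1(u_1)/g_1(u_0)]$ is positive once $u_0>A_1^{-1/2}$, which proves (iv). □

The constant $c^*$ is the lowest barrier protecting the traced equilibrium after it has ceased to maximize the potential.

**Theorem 2.** *Assume (7), and let $K\to\infty$ with $T=T(K)\ge T_0$. If $\limsup(\log T)/K<c^*$, the traced action 1 is learned with probability tending to one. If $\liminf(\log T)/K>c^*$, the risk-dominant action 2 is learned with probability tending to one.*

**Proof outline:** The process follows a local maximum of $V_S$ as long as that maximum is global or its barrier exceeds $(\log T)/K$. Below the threshold, one of these conditions always holds for $u_1$. Above it, some stage after $S^*$ is long enough for the window to mix. The process then moves to $u_2$ and follows it.

**Proof:** Passing to subsequences, assume $(\log T)/K\to c$. Theorem 1 covers $c=0$ and $c=\infty$, so let $0<c<\infty$.

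*Step 1: following a maximum.* Fix $j\in\{1,2\}$ and a compact interval $J=[S_1,S_2]$ in the domain of $u_j$. Suppose that, for each $S\in J$, either $u_j(S)$ is the unique global maximizer, or $S>S_0$ and $D_j(S)>c$. Put $z(S)=u_j(S)/S$. Let $G_L$ be the event that stage $L$ ends with $y_1$ within $\epsilon$ of $z(L/K)$. We claim that, for every sufficiently small $\epsilon>0$,

$$\Pr\big(G_{\lceil S_1K\rceil}\setminus G_{\lfloor S_2K\rfloor}\big)\to0.\tag{10}$$

The increasing function $\phi_S(y)=p_1(Sy,S-Sy)$ satisfies

$$\log\frac{\phi_S(y)}{1-\phi_S(y)}=\log\frac y{1-y}+V_S'(Sy).$$

Hence $z=z(S)$ is a fixed point with $0\le\phi_S'(z)<1$. By compactness, there are $\beta>0$ and $\kappa\in(0,1)$ such that $|\phi_S(y)-z|\le\kappa|y-z|$ for $|y-z|\le\beta$ and all $S\in J$.

Compactness also gives $d>0$ such that each $S\in J$ satisfies one of two conditions:

- (G) $V_S(Sy)\le V_S(u_j)-d$ whenever $|y-z|\ge\beta$.
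- (D) $D_j(S)\ge c+d$, and the inequality in (G) holds whenever $|y-z|\ge\beta$ and $Sy$ is on the same side of $u_0$ as $u_j$.

Let $L-1,L\in KJ$, and put $S=L/K$. The letters of the first window of stage $L$ are drawn at exactly the times constrained by $G_{L-1}$. For large $K$, the probability that $G_{L-1}$ occurs and this window equals $\omega$ is therefore at most

$$(z+2\epsilon)^{N_1(\omega)}(1-z+2\epsilon)^{N_2(\omega)}.$$

It is zero unless $|N_1(\omega)/L-z|\le2\epsilon$. Since $z$ is bounded away from $0$ and $1$ on $J$, it is at most $\exp\{-LH(z,1-z)+O(\epsilon K)\}$. For the same words, Lemma 1 gives

$$\nu_L(\omega)\ge\exp\{K[V_S(u_j)-V^*(S)]-LH(z,1-z)-O(\epsilon K)\}.$$

The law of the first window, restricted to $G_{L-1}$, is thus bounded by $\exp\{K[V^*(S)-V_S(u_j)]+O(\epsilon K)\}\,\nu_L$. Stationarity preserves this bound. At every time $s$ of stage $L$, and for every count $b$,

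$$\Pr(G_{L-1},\,N_1(s)=b)\le\exp\{K[V_S(b/K)-V_S(u_j)]+C\epsilon K\}\tag{11}$$

for large $K$, with $C$ independent of $\epsilon$. Take $C\epsilon\le d/4$.

Under (D), the stage starts on the same side of $u_0$ as $u_j$ if $\epsilon$ is small. The count $N_1$ moves by at most one per step, so a crossing requires a value within one of $Ku_0$. Summing (11) over the $T$ times of the stage bounds the probability of $G_{L-1}$ and a crossing by $e^{-dK/2}$.

Under either condition, (11) now shows that, on $G_{L-1}$, we have $|y_1-z|\le\beta$ at the last $RL+1$ times, except with exponentially small probability. By Lemma 3, $\Pr(G_{L-1}\setminus G_L)$ is exponentially small in $K$, uniformly in $L$. Summing over the $O(K)$ stages proves (10).

We will take $\epsilon<\eta/2$ and choose $S_2>\max\{2/\eta,8c/\eta^2\}$ so large that $z(S_2)$ is at distance less than $\eta/2$ from its limit. By (10) and Lemma 2(ii), action $j$ is then learned with probability tending to one, provided $\Pr(G_{\lceil S_1K\rceil})\to1$.

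*Step 2: the case $c<c^*$.* Take $j=1$. By Lemma 4, the hypothesis of Step 1 holds for every $S>0$. Since $\phi_S'=O(S)$ as $S\to0$, we can choose $S_1$ so that $\phi_S$ is a $1/2$-contraction of $[0,1]$ for $S\le2S_1$. Lemma 3 with $\beta=1$ gives $\Pr(G_{\lceil S_1K\rceil})\to1$, as required.

*Step 3: the case $c>c^*$.* Choose $S_1>S^*$ with $D_1(S_1)<c$, and take $j=2$. The hypothesis of Step 1 holds for all $S\ge S_1$. Put $L=\lceil S_1K\rceil$, $\ell=L+1$ and $\pi=\pi_\ell$. We show that the window mixes during stage $L$.

Store $X_s$ in position $s$ modulo $\ell$. By (3), each step resamples one position from its conditional law under $\pi$, in cyclic order. Let $\Pi_r$ be conditional expectation given all positions except $r$, an orthogonal projection in $L^2(\pi)$. After relabeling positions, a full sweep acts as $Q=\Pi_\ell\cdots\Pi_1$.

We compare this sweep with single-site updates by the projection argument of Gaitonde and Mossel (2024). For $F$ of mean zero, put $F_0=F$, $F_r=\Pi_rF_{r-1}$ and $\mathcal E(F)=\sum_r\|F-\Pi_rF\|^2$. Pythagoras' theorem gives $\|F\|^2-\|QF\|^2=\sum_r\|F_r-F_{r-1}\|^2$. Since $F_r$ lies in the range of $\Pi_r$, we also have $\|F-\Pi_rF\|\le\|F-F_r\|$. By Cauchy–Schwarz,

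$$\mathcal E(F)\le\ell^2\big(\|F\|^2-\|QF\|^2\big).\tag{12}$$

Next we bound $\mathcal E$ from below by a path argument of the kind used by Holley and Stroock (1988). Join two words by an edge if they differ in one position. Then

$$\mathcal E(F)=\sum_{\text{edges }\{\omega,\omega'\}}\frac{\pi(\omega)\pi(\omega')}{\pi(\omega)+\pi(\omega')}\,\big(F(\omega)-F(\omega')\big)^2.$$

Call the number of letters 1 the *level* of a word, and let $\pi(b)$ be the probability of level $b$. Adjacent words have probabilities of bounded ratio, because $\ell/K$ is bounded. The edges between level $b$ and a given adjacent level therefore have equal weights with total at least $\pi(b)/C$. The mean squared increment of $F$ over these edges is at most $C\mathcal E(F)/\pi(b)$.

Draw two independent words from $\pi$, at levels $b'$ and $b''$. Turn the first into the second by changing the differing letters one at a time. First move monotonically to level $b''$, then alternate steps down and up. At each step, choose uniformly among the eligible positions.

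Given $b'$, $b''$ and the number of differing letters, the sequence of levels is fixed. By permutation invariance, each step is uniform on the edges between its two levels. There are at most $\ell$ steps, and each touches a level between $b'$ and $b''$. Cauchy–Schwarz gives

$$2\|F\|^2\le C\ell^2\mathcal E(F)\sum_{b',b''}\ \max_{b\text{ between }b',b''}\frac{\pi(b')\pi(b'')}{\pi(b)}\le e^{KD_1(S_1)+o(K)}\mathcal E(F).\tag{13}$$

For the last inequality, use Lemma 1 and the shape of $V_S$ in Lemma 4. For $u$ between $u'$ and $u''$, that shape implies

$$\min\{V_S(u'),V_S(u'')\}-V_S(u)\le\min\{D_1(S),D_2(S)\}.$$

By (12) and (13), each sweep multiplies $\|F\|^2$ by at most $1-e^{-KD_1(S_1)-o(K)}$. The first half of the stage contains $e^{cK+o(K)}$ sweeps, and every word has $\pi$-probability at least $e^{-O(K)}$. The total variation distance from $\pi$ at the middle of the stage therefore tends to zero, from any initial word.

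Since $u_2(S_1)$ is the unique global maximizer, Lemma 1 and a union bound over the last $L+1$ times give $\Pr(G_L)\to1$. Step 1 completes the proof. □

Finally, the selection of the traced outcome does not depend on counting memory in rewards. Suppose players discount past payoffs in every round, as in the recency effect of Erev and Roth (1998), while the term $K$ stays fixed. In round $r\ge0$ they play $x(U(r))$ with $U(r)=N(r)/K$, where now

$$N(0)=0,\qquad N(r+1)=(1-1/W_r)N(r)+\chi(r),\qquad W_r=1+r/T.\tag{14}$$

Here $\chi(r)=e_j$ after a success on $j$, and $\chi(r)=0$ after a failure. For a fixed horizon $W$, the rest points solve $U_j=(W/K)\prod_ix_{ij}(U)$. They are the logarithmic equilibria at $\lambda=W/K$.

**Theorem 3.** *Theorem 1(b) also holds for the rule (14), with other constants $T_0$ and $\gamma$.*

**Proof:** Keep $h$, $\theta_j$ and $B$ from the proof of Theorem 1(b). Put $\lambda_r=W_r/K$, $\mu(U)=\prod_i\sum_l(1+a_{il}U_l)$ and $P_j(U)=w_j(U_j)/\mu(U)$. Thus $P_j$ is the probability of a success on $j$. Considering the largest coordinate of $U$ shows that $\sum_jP_j\ge c_0$ for a constant $c_0>0$. Define

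$$Y(0)=0,\qquad Y(r+1)=(1-1/W_r)Y(r)+P(U(r))/K.$$

For $r\ge1$, the discount weights on past rounds lie in $[0,1]$, and by induction their sum lies in $[W_r/2,W_r]$. Hence $c_0\lambda_r/2\le\sum_jY_j(r)\le\lambda_r$. The Azuma–Hoeffding inequality gives

$$\Pr\big(|U_j(r)-Y_j(r)|>\xi(1+\lambda_r)\big)\le2e^{-2\xi^2(K+W_r)}.$$

For a small constant $\xi$, chosen below, we exclude all these events at a cost of $O(Te^{-2\xi^2K})$. By Borel–Cantelli, also $(U(r)-Y(r))/\lambda_r\to0$ almost surely.

Let $b_r=\sum_{j\ne k}Y_j(r)/\lambda_r$. Then

$$b_{r+1}\le(1-1/W_r)b_r+\frac1{W_r}\sum_{j\ne k}P_j(U(r)).$$

Suppose $b_r$, $1/\lambda_r$ and $\|U(r)-Y(r)\|_\infty/\lambda_r$ are all at most $\epsilon$. Then $U_j\le2\epsilon\lambda_r$ for $j\ne k$, and $U_k\ge(c_0/2-2\epsilon)\lambda_r$. As in Lemma 2(i), there is $\epsilon_0\in(0,1)$ such that $\sum_{j\ne k}P_j\le\epsilon/2$ whenever $\epsilon\le\epsilon_0$.

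Take $\xi\le\epsilon_0/2$. Once $b_r\le\epsilon_0$ and $\lambda_r\ge1/\epsilon_0$, these inequalities persist. Since $\sum_r1/W_r=\infty$, the number $b=\limsup b_r$ is at most $\epsilon_0/2$, and it is at most $\epsilon/2$ for every $\epsilon\in(b,\epsilon_0]$. So $b=0$, and $k$ is learned.

It thus suffices to keep $Y(r)$ in $B$ until $\lambda_r$ reaches $\Lambda=(1+\sum_{j\ne k}\theta_j)/\epsilon_0$. For a suitable $h'\in(M_k,h)$, we prove by induction that, up to that round,

$$Y(r)\in B\qquad\text{and}\qquad\lambda_r\le h'\mu(Y(r)).\tag{15}$$

This holds at $r=0$ for large $K$. While $\lambda_r<\Lambda$, each coordinate of $Y$ moves by at most $1/K$, and

$$K\big(Y_l(r+1)-Y_l(r)\big)=\frac1{\lambda_r}\left[\frac{\lambda_r}{\mu(Y(r))}w_l(Y_l(r))-Y_l(r)\right]+O(\xi).$$

If $j\ne k$ and $Y_j(r)\ge\theta_j-1/K$, the bracket for $j$ is at most $-(1-h'/h)\theta_j+1/K$. Then $Y_j$ decreases when $\xi$ and $1/K$ are small, so the first condition in (15) persists.

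The second condition can fail at $r+1$ only if $\lambda_r/\mu(Y(r))\ge h'-O(1/K)$. In that case the bracket is at least $h'-M_k-O(1/K)$ for $l=k$, and at least $-(h-h')w_l(\theta_l)-O(1/K)$ for $l\ne k$. On the bounded region in question, the partial derivatives of $\mu$ are bounded and bounded away from zero.

Choose $h'$ close to $h$, then $\xi$ small, then $K$ large. In this case $\mu(Y)$ increases by at least $c_3/K$ for a constant $c_3>0$, while $\lambda_r$ increases by $1/(KT)$. For large $T$ the second condition persists as well. □

## 4. Discussion

The three indices are three features of one function. The index $I_j=\int_0^\infty f_j(t)\,dt/t$ measures the mass of $f_j$, $M_j$ is its peak, and $1/A_j=\lim_{t\to\infty}t^{n-1}f_j(t)$ describes its tail. With perfect recall, the whole history of reinforcement counts. With slowly growing memory, an action can grow without bound only by passing its peak, and the action with the lowest peak holds the others back. When memory grows so slowly that rare fluctuations have time to occur, the tail decides.

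The model also explains why $M_j$ compares payoffs across players. If player $i$ has initial propensity $\kappa_iK$, our results apply with $a_{ij}$ replaced by $a_{ij}/\kappa_i$. Payoffs are therefore measured against the strength of each player's prior. The ranking by Nash products is unaffected by this change.

Several cases remain open. We assume unique optimizers, and we do not treat $1<T<T_0$ or the critical case $(\log T)/K\to c^*$. Beyond $2\times2$ games, we do not determine the selection between regimes (b) and (c), where the potential may have many local maxima. For the discounting rule we prove only regime (b), since Lemma 1 does not apply to it. All the arguments use the zero payoffs off the diagonal, which ensure that players are rewarded in the same rounds. Whether reinforcement follows logarithmic tracing without this property is a natural next question.
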